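# Round-Optimal ML API Selection for Multi-Label Classification Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of multi-label prediction APIs can call several of them on one input and merge the answers. FrugalMCT does this in two rounds: a base call, then an add-on. An unrestricted strategy could choose every call in light of all earlier answers. For general information sources, any fixed number of rounds can lose a cost factor polynomial in the number of possible outcomes. We show that multi-label APIs behave differently.

We work in a latent-state model with $K$ APIs, $L$ labels, about $s$ labels per input, and arbitrary prices and per-label error rates. If label dependence is bounded, **two rounds** reproduce the true accuracy of every adaptive strategy that makes $d$ calls, up to any fixed error and under every bounded metric. The cost grows by a factor $O(sd\log K\log L)$, whereas one round can require a factor $\Omega(L/s)$. If label dependence is arbitrary, **exactly $s+1$ rounds** are needed in the worst case: with $s+1$ rounds the overhead is again logarithmic in $L$, and with $s$ rounds it is polynomial. For independent labels we determine the overhead for every fixed number of rounds up to logarithms, and attain it in polynomial time.

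## 1 Introduction

Image tagging, text recognition and entity extraction are widely sold as machine learning services (MLaaS). Each call has a fixed price and returns a scored list of labels. Providers are good at different labels, so a user can gain both accuracy and savings by deciding, input by input, whom to call.

Chen, Zaharia and Zou (2022) demonstrated this with FrugalMCT. It calls a base service, predicts the accuracy of each possible add-on, calls at most one, and merges the two label sets. Unlike its predecessor FrugalML (Chen et al., 2020), it avoids a running time exponential in the number of labels. Its guarantee, however, concerns *estimated* accuracy, and compares only strategies with the same base, the same combiner and one add-on. It leaves open how much is lost by stopping after two rounds.

General theory suggests that the loss could be severe. With $N$ possible scenarios, $r$ rounds can cost about $N^{1/r}$ times as much as a fully adaptive policy (Ghuge et al., 2021), and a multi-label task has exponentially many scenarios. This paper therefore asks: *how many rounds of API calls does it take to compete with every way of selecting and combining multi-label APIs?*

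We answer with a greedy selector, Sieve. In each round it calls the APIs that offer enough new evidence per dollar on the labels that currently look likely. The first round exhausts the APIs that are useful across the vocabulary. Its answers can make a few individual labels likely. But they are very unlikely to make *many* unlikely labels jointly point to an API that was passed over. The second round can therefore concentrate on a short list.

**Contributions.** Table 1 summarizes our results. The benchmark is the true accuracy of an arbitrary adaptive strategy with an arbitrary combiner. The *overhead* is our expected cost divided by the benchmark's budget.

| Label dependence | Rounds | Worst-case overhead | Theorem |
|---|---|---|---|
| bounded | $1$ | $\Omega(L/s)$ | 5.1 |
| bounded | $2$ | $O(sd\log K\log L)$ | 4.2 |
| none | $r$ | $\tilde\Theta\big(\min\{(L/s)^{1/r},(d/s)^{1/(r-1)}\}\big)$ | 4.3, 5.1 |
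| arbitrary | $s$ | $\Omega(L^{1/s}/s)$ | 5.2 |
| arbitrary | $s+1$ | $\mathrm{poly}(s)\cdot d\log K\log L$ | 4.4 |

*Table 1: Overhead for a fixed small accuracy loss and a fixed number of latent states per label. The third row is for Jaccard accuracy, fixed $r$ and $d\ge5s$.*

To our knowledge, these are the first guarantees for multi-label API selection against all adaptive strategies. They support the base-then-add-on design, with a batch of calls in each round, and they identify when that design fails.

## 2 Related Work

**MLaaS:** FrugalML, FrugalMCT and FrugalGPT (Chen et al., 2023) optimize within a prescribed family of cascades. Khalaf et al. (2026) characterize the optimal adaptive strategy for one binary label by a dynamic program with $3^K$ states. Li et al. (2026) show that two *models* are asymptotically enough for one binary label, when models can be resampled and rounds are unlimited. Dean et al. (2026) study how to divide a query budget among models. In our setting each API answers once, and one call informs many labels.

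**Rounds of adaptivity:** The closest results concern stochastic submodular cover (Agarwal et al., 2019; Esfandiari et al., 2021; Ghuge et al., 2021). For correlated items with $N$ scenarios, Ghuge et al. show that the $r$-round gap is $N^{1/r}$ up to lower-order factors. In our model $N$ counts the joint outcomes of all API scores and can be exponential in $KL$. Our bounds show that the multi-label structure removes this polynomial dependence after a specific number of rounds.

**Noisy tests and sparse recovery:** Golovin et al. (2010) and Y. Chen et al. (2015) analyze fully sequential greedy rules for noisy tests. Their bounds depend on the smallest scenario probability or on a separability parameter, and ours depend on neither. Screening followed by verification is familiar from two-stage group testing (De Bonis et al., 2005) and distilled sensing (Haupt et al., 2011). There the experimenter designs the measurements, whereas we must compete on whatever market is given.

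**Techniques:** The noise model extends that of Dawid and Skene (1979). Simulation is meant in the sense of Blackwell (1953) and Le Cam (1964). The greedy step is a truncated coverage rule, as in Wolsey (1982). Lemma B.1 is a form of known Hellinger bounds for sequential experiments (Jacod and Shiryaev, 2003; Jayram, 2009; Foster et al., 2024). Lemma B.7 draws on planting arguments for the spread lemma (Mossel et al., 2022) and on counting disjoint tuples (Erdős and Tetali, 1990). Theorem 5.2 adapts pointer chasing (Nisan and Wigderson, 1993).

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{TV}$ for total variation distance. The squared Hellinger distance is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. It is subadditive over independent coordinates, and $\mathrm{TV}\le\sqrt{2H^2}$. A term with exponent $1/(r-1)$ is omitted from a minimum when $r=1$. Running times count arithmetic operations.

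**Multi-label classification tasks.** Each label $i\in[L]$ has a hidden state $U_i\in\{0,1,\dots,m\}$, which determines whether $i$ is in the true label set $Y$. State $0$ means that the label is absent and unremarkable. The others can stand for "present", "present but hard to see", or "absent but easily hallucinated". The labels in $V=V(U)=\{i:U_i\ne0\}$ are called *active*. When $m=1$ we take $Y=V$.

The standard accuracy is the Jaccard index $J(\hat Y,Y)=|\hat Y\cap Y|/|\hat Y\cup Y|$, with $J(\emptyset,\emptyset)=1$. For $1\le s\le L$, we consider two classes of priors on $U$.

- The prior is **$s$-dominated** if $\Pr[U_i\ne0\mid U_{-i}]\le p_i$ almost surely, for numbers $p_i$ with $\sum_ip_i\le s$. This is our meaning of bounded dependence. Independent labels qualify when $\mathbb E|V|\le s$, and a mixture of $T$ such priors is $Ts$-dominated.
- The prior is **$s$-sparse** if $s$ is an integer and $|V|\le s$ almost surely. Dependence is then unrestricted.

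**MLaaS market.** API $k\in[K]$ has price $c_k>0$. It returns a score $X_{ki}$ for every label $i$, from a finite set that may include "not reported". A repeated call returns the same scores. Given $U$, the scores are independent and $X_{ki}$ has law $P_{ki}^{U_i}$.

The laws $P^u_{ki}$ are arbitrary, and for $m>1$ the hidden states make the errors of different APIs correlated. We take the model as known. If the input has freely observable features, the model describes the distribution given those features.

## 4 Sieve Framework

This section states the selection problem, gives the algorithm and presents its guarantees. Parameter values are in Appendix A and proofs are in Appendix B.

### 4.1 The API selection problem

A *strategy* calls APIs adaptively, possibly at random, and outputs a label set $\hat Y$. A *$(B,d)$-strategy* has expected cost at most $B$ and makes at most $d$ calls in expectation. Throughout, $B>0$, $d\ge1$ and $0<\epsilon<1/2$. An *$r$-round selector* makes its calls in $r$ batches, each depending only on the answers to earlier batches. A *combiner* turns the answers into a label set.

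**Definition 4.1.** A selector *$\epsilon$-simulates* a strategy $\pi$ if, for some randomized combiner, the law of $(U,\hat Y)$ is within total variation $\epsilon$ of its law under $\pi$.

Take any accuracy metric with values in $[0,1]$. The Bayes-optimal combiner for that metric does at least as well as the simulating one. So it loses at most $\epsilon$ against $\pi$, without having to know $\pi$.

### 4.2 A round-based algorithm

For distinct states $u,v$, let $h_{ki}(u,v)=H^2(P_{ki}^u,P_{ki}^v)$ be the *evidence* that API $k$ offers between them. Sieve keeps a record of scores. Let $R_i$ be the set of APIs whose score on label $i$ is recorded, or is about to be in the current round.

The pair $\{u,v\}$ of label $i$ is *settled* if $\sum_{k\in R_i}h_{ki}(u,v)\ge D$, where $D$ is a parameter. The *residual evidence* of API $k$ on label $i$ is
$$\rho_{ki}=\mathbb 1\{k\notin R_i\}\sum_{\{u,v\}\text{ unsettled}}h_{ki}(u,v).$$
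It lies in $[0,M]$, where $M=m(m+1)/2$. It depends on which APIs are chosen but not on their answers.

> **Algorithm 1: Sieve.**
> **Input:** the market, the number of rounds $r$, parameters $D$ and $\lambda$, and a weight rule.
>
> Set $R_i=\emptyset$ for all $i$. In round $j=1,\dots,r$:
> 1. From the record, compute weights $w_i^{j-1}$ and decide which labels to freeze. Frozen labels stay frozen.
> 2. While some API $k$ has $\sum_{i\text{ unfrozen}}w_i^{j-1}\rho_{ki}>\lambda c_k$: add the first such $k$ to the batch and to $R_i$ for every unfrozen $i$, and update $\rho$.
> 3. Call the batch and record its scores on the unfrozen labels.

The weight rules use the likelihoods $\mathcal L_i(u)=\prod_{k\in R_i}P^u_{ki}(X_{ki})$. State $u$ of label $i$ is *rejected* if some settled pair $\{u,v\}$ has $\mathcal L_i(v)\ge\mathcal L_i(u)$. A superscript $j$ denotes a value after round $j$, and $\mathcal F_j$ denotes the record at that time.

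**Rule I (dominated priors).** First replace $p_i$ by $\min\{1,p_i+s/L\}$, so that $p_i\ge s/L$ and $\sum_ip_i\le2s$. No label is ever frozen. Set $w_i=1$ if $p_i>1/2$, if $\mathcal L_i(0)=0$, or if state $0$ is rejected. Otherwise set
$$w_i=\min\Big\{1,\ 2p_i\max_{u\ne0}\frac{\mathcal L_i(u)}{\mathcal L_i(0)}\Big\}.$$

**Rule II (sparse priors).** Set $w_i^j=\Pr[U_i\ne0\mid\mathcal F_j]$. A label becomes *heavy* at the first time $j\ge0$ with $w_i^j\ge\eta$, where $\eta$ is a parameter. It takes part in round $j+1$ and is frozen afterwards.

### 4.3 Two rounds under bounded dependence

**Theorem 4.2.** *Suppose the prior is $s$-dominated. With Rule I and two rounds, Sieve runs in polynomial time and $\epsilon$-simulates every $(B,d)$-strategy. Its expected cost is*
$$O\big(m^5\,s\,d\,\epsilon^{-4}\log(2K)\log(mL/\epsilon)\big)\cdot B.$$

So a fixed base batch and one add-on batch reveal essentially everything that any $(B,d)$-strategy could learn. With unit prices and fixed $s,m,\epsilon$, any $d$ adaptive calls can be replaced by $O(d^2\log K\log L)$ calls in two rounds. The selector needs neither the metric nor the label correlations, only the bounds $p_i$ and the market.

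For independent labels and Jaccard accuracy, having many labels per input, as in text recognition, actually lowers the overhead.

**Theorem 4.3.** *Suppose $m=1$, the labels are independent, and $s=\mathbb E|Y|\ge1$. For any $r\ge1$, run Sieve with Rule I for $r$ rounds and apply the Bayes-optimal Jaccard combiner. This takes polynomial time, and its expected Jaccard accuracy is at most $\epsilon$ below that of any $(B,d)$-strategy. Its expected cost is*
$$O\left(\frac{r^2\log^2(1/\epsilon)\log(rL/\epsilon)}{\epsilon^2}\,\min\left\{\Big(\frac Ls\Big)^{1/r},\ \Big(1+\frac{d\log(2K)\log^2(1/\epsilon)}{\epsilon^2s}\Big)^{1/(r-1)}\right\}\right)\cdot B.$$

The second term expresses the main phenomenon. One round replaces the vocabulary size $L$ by about $d\log K$, and the other $r-1$ rounds work on that smaller problem. If $d\log K=O(s)$, two rounds already give overhead $O(\log L)$ for fixed $\epsilon$.

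### 4.4 Arbitrary dependence

With unrestricted dependence, finding one label can reveal where to look for the next. The next theorem shows that this costs at most one round per label.

**Theorem 4.4.** *Suppose the prior is $s$-sparse. With Rule II and $s+1$ rounds, Sieve $\epsilon$-simulates every $(B,d)$-strategy. Its cost is always*
$$O\big(m^5s^8d\,\epsilon^{-8}\log(sK/\epsilon)\log(smL/\epsilon)\big)\cdot B.$$
*It runs in time polynomial in the size of the market and the support size of the prior.*

In particular, single-label tasks with $m=1$ need only two rounds, for every class distribution.

### 4.5 Label combination

The simulating combiner is explicit. Let $\hat U_i$ be the smallest unrejected state of label $i$, or $0$ if every state is rejected. Fill in each unrecorded score $X_{ki}$ with an independent draw from $P_{ki}^{\hat U_i}$, and run $\pi$ on the resulting *completed table*. This makes no further calls.

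The Bayes-optimal combiner is efficient in the setting of Theorem 4.3 (Appendix A). We make no such claim for other priors or metrics.

The guarantees also tolerate model error. Suppose the true law of $(Y,X)$ is within total variation $\gamma$ of the model. Stopping the benchmark before it exceeds cost $B/\epsilon$ or $d/\epsilon$ calls loses at most $2\epsilon$, and makes it a $(B/\epsilon,d/\epsilon)$-strategy under both laws. Run Sieve with these parameters, and cap its spending at $1/\epsilon$ times its cost bound. The total accuracy loss under the true law is then at most $4\epsilon+2\gamma$.

## 5 Lower Bounds

We now show that the round counts, and the exponents in Theorem 4.3, cannot be improved. Both constructions have $m=1$ and allow unlimited computation.

**Theorem 5.1.** *Let $r\ge1$, $s\ge1$ and $d\ge5s$, and suppose*
$$\Gamma=\min\{(L/s)^{1/r},\ (d/(5s))^{1/(r-1)}\}\ge2.$$
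*There are a budget $B$ and a market with $L$ independent labels, $\mathbb E|Y|=s$ and $K=rL+1$ such that:*

1. *some $(B,d)$-strategy always outputs $Y$;*
2. *every $r$-round strategy of expected cost at most $\Gamma B/(8r+4)$ has expected Jaccard accuracy at most $95/96$.*

Thus one round needs overhead $\Omega(L/s)$. For large $L$, two rounds need overhead linear in $d$.

**Theorem 5.2.** *For all integers $s\ge1$ and $n\ge2$, there is a unit-price market with $|Y|=s$, $L\le2n^s$ and $K=L+1$ such that:*

1. *some $(s+2,s+2)$-strategy always outputs $Y$;*
2. *every $s$-round strategy of expected cost at most $n/256$ outputs $\hat Y\ne Y$ with probability at least $1/8$, and so loses at least $1/(8s+8)$ in Jaccard accuracy.*

Theorems 4.4 and 5.2 give a sharp threshold. For fixed $s$, the dependence of the overhead on the market size drops from polynomial to polylogarithmic exactly at $s+1$ rounds.

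## 6 Conclusion

We determined how many rounds multi-label API selection needs in order to compete with all adaptive strategies, at an overhead only polylogarithmic in the size of the market. The answer is two under bounded label dependence and $s+1$ under arbitrary dependence.

The results are theoretical and concern large markets. They assume that an API's score on a label depends only on that label's hidden state. They also compare at an enlarged budget, which Theorem 5.1 shows is unavoidable. We have not optimized the dependence on $\epsilon$ or $m$, or the power of $s$ in Theorem 4.4.

---

**Outline.** Appendix A fixes the parameters and describes the Jaccard combiner. Appendix B proves four general lemmas and then the theorems in order.

## A Technical Details

**Parameters for Rule I.** Given $\tau>0$ and $\delta\in(0,1)$, set
$$D=\ln\frac{rmL}{\delta},\qquad \eta=\min\Big\{1,\frac{\tau}{Md\ln(eK)}\Big\},$$
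$$\Gamma=\min\{(L/s)^{1/r},\ \eta^{-1/(r-1)}\},\qquad \lambda=\frac{\tau}{(r\Gamma+8m)B}.$$
Theorem 4.2 uses $\tau=(\epsilon/100)^2$ and $\delta=\epsilon/2$. Theorem 4.3 uses $\tau=s\,(\epsilon/(200\kappa))^2$ and $\delta=\epsilon/(8\kappa)$, where $\kappa=8\ln(4/\epsilon)$.

**Parameters for Rule II.** Set $r=s+1$, $B'=8B/\epsilon$, $d'=8d/\epsilon$, and
$$\tau=\frac{\epsilon^2}{160^2r},\qquad D=\ln\frac{mL}{\tau},\qquad \ell=\Big\lceil\ln\frac K\tau\Big\rceil,$$
$$\eta=\frac{\tau}{\ell s^2Md'},\qquad \zeta=\frac{\tau\eta}{2ms},\qquad \lambda=\frac{\tau\zeta}{B'}.$$

**Jaccard combiner for independent labels.** This rule is known (see, e.g., Quevedo et al., 2012). Given the record, the labels are independent, with probabilities $q_i$. For $|S|=t\ge1$, the conditional expected accuracy is
$$\Big(\sum_{i\in S}q_i\Big)\cdot\mathbb E\,\frac1{t+|Y\setminus S|}.$$
Both factors are maximized by the $t$ most likely labels, and the second can be computed by convolution. It remains to compare $t=0,\dots,L$.

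## B Proofs

We run Sieve and the benchmark $\pi$ on the same table $X$, and let $A$ be the set of APIs that $\pi$ calls. We assume $\pi$ is defined on every table, letting it stop on impossible histories. Three facts are used throughout.

- Sieve's choices depend only on its record. Hence, given $(\mathcal F_j,U)$, the unrecorded scores are independent with their original laws.
- The residual evidence $\rho^j_{ki}$ is nonincreasing in $j$.
- The residual evidence $\rho^j_{ki}$ is determined by $\mathcal F_{j-1}$.

### B.1 Helpful Lemmas

**Lemma B.1.** *An adaptive procedure queries a set $A$ of distinct sources from a finite collection. The sources answer independently, with laws $P_k$ in one world and $Q_k$ in another. Let $P$ and $Q$ be the laws of the transcript, including the random seed. Let $a_k\ge H^2(P_k,Q_k)$ and $g=\min\{1,\sum_{k\in A}a_k\}$. Then*
$$\mathrm{TV}(P,Q)\le5\sqrt{\mathbb E_P\,g}\qquad\text{and}\qquad\mathbb E_Q\,g\le50\,\mathbb E_P\,g.$$

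*Proof.* Expectations are under $P$ unless marked. Let $k_1,\dots,k_T$ be the queries and $x_1,\dots,x_T$ the answers, and put
$$Z_t=\prod_{t'\le t}\sqrt{Q_{k_{t'}}(x_{t'})/P_{k_{t'}}(x_{t'})}.$$
Then $H^2(P,Q)=1-\mathbb EZ_T$. Query $t$ lowers the conditional mean of $Z$ by $Z_{t-1}H^2(P_{k_t},Q_{k_t})$, and $Z_t^2$ is a supermartingale.

Let $\sigma$ be the first time $t\ge0$ at which the procedure stops, or $Z_t\ge2$, or the next query would take the running sum of the $a_k$ above $1$. Then
$$\beta:=1-\mathbb EZ_\sigma\le\mathbb E\sum_{t\le\sigma}Z_{t-1}a_{k_t}\le2\,\mathbb Eg.$$
Since $\mathbb EZ_\sigma^2\le1$, we have $\mathbb E(1-Z_\sigma)^2\le2\beta$. As $z\le2(z-1)^2$ for $z\ge2$, this gives $\mathbb E[Z_\sigma\mathbb 1\{Z_\sigma\ge2\}]\le4\beta$. If $\sigma<T$ and $Z_\sigma<2$, then $g=1$. Therefore
$$H^2(P,Q)\le\beta+\mathbb E[Z_\sigma\mathbb 1\{\sigma<T\}]\le5\beta+2\,\mathbb Eg\le12\,\mathbb Eg.$$
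The first claim follows from $\mathrm{TV}\le\sqrt{2H^2}$. For the second, the pointwise bound $Q\le2P+2(\sqrt Q-\sqrt P)^2$ gives $\mathbb E_Qg\le2\,\mathbb Eg+4H^2(P,Q)\le50\,\mathbb Eg$. ∎

**Lemma B.2.** *Round $j$ costs at most $M(D+1)\lambda^{-1}\sum_iw_i^{j-1}$. Moreover, summing over the labels unfrozen in round $j$,*
$$\sum_iw_i^{j-1}\rho^j_{ki}\le\lambda c_k\quad\text{for all }k.\tag{B.1}$$

*Proof.* Inequality (B.1) is the exit condition of the loop. When $k$ is added, $\lambda c_k$ is less than the weighted evidence that $k$ offers on unsettled pairs. Each pair receives total evidence at most $D+1$ up to and including the step that settles it, and each label has $M$ pairs. ∎

Call label $i$ *sound* after round $j$ if its true state $U_i$ is not rejected at that time.

**Lemma B.3.** *For all $i$ and $j$, given $U$, label $i$ is unsound after round $j$ with probability at most $me^{-D}$. If it is sound, then either $\hat U_i^j=U_i$, or $i\in V$ and the pair $\{\hat U_i^j,U_i\}$ is unsettled.*

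*Proof.* Fix $U$, let $u=U_i$, and take $v\ne u$. Since $(1-h)e^h\le1$, the quantity
$$\sqrt{\mathcal L_i^j(v)/\mathcal L_i^j(u)}\ \exp\Big(\sum_{k\in R_i^j}h_{ki}(u,v)\Big)$$
is a nonnegative supermartingale in $j$ that starts at $1$. It is at least $e^D$ if $v$ causes $u$ to be rejected. Markov's inequality and a union bound over $v$ give the first claim.

For the second, a sound label with $U_i=0$ has $\hat U_i^j=0$. Also, at least one state of every settled pair is rejected, so two distinct unrejected states form an unsettled pair. ∎

Let $\Omega$ be the event that all labels are sound after every round. Define the evidence that $\pi$ obtains but Sieve has missed:
$$g_i^j=\min\Big\{1,\sum_{k\in A}\rho^j_{ki}\Big\},\qquad G_j=\min\Big\{1,\sum_{i\in V}\sum_{k\in A}\rho^j_{ki}\Big\}.$$
Both are nonincreasing in $j$, and $G_j\le\sum_{i\in V}g_i^j$.

**Lemma B.4.** *Sieve simulates $\pi$ with error at most $rmLe^{-D}+5\sqrt{\mathbb E[\mathbb 1_\Omega G_r]}$.*

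*Proof.* Fix $j$ and a value of $(\mathcal F_j,U)$ for which all labels are sound after round $j$. Compare the real table with the completed table of Section 4.5, built from $\hat U^j$. Both have independent rows. By Lemma B.3 and subadditivity,
$$H^2(\text{real row }k,\ \text{completed row }k)\le\sum_{i\in V}\rho^j_{ki}.\tag{B.2}$$

Now take $j=r$. The event $\Omega$ is determined by $(\mathcal F_r,U)$. On $\Omega$, Lemma B.1 with $P$ the real world bounds the conditional distance between the two outputs by $5\sqrt{\mathbb E[G_r\mid\mathcal F_r,U]}$. Average this bound using Jensen's inequality, and add $\Pr[\Omega^c]\le rmLe^{-D}$. ∎

### B.2 Proof of Theorem 4.2

We analyze Rule I for general $r$, $\tau$ and $\delta$. The first lemma says that $\pi$ cannot aim its calls at active labels much better than the weights predict.

**Lemma B.5.** *For every label $i$ and round $j$,*
$$\mathbb E\big[\mathbb 1\{i\in V,\ i\text{ sound after round }j\}\,g_i^j\ \big|\ \mathcal F_j\big]\le50\,w_i^j\,\mathbb E[g_i^j\mid\mathcal F_j].$$

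*Proof.* This is trivial if $w_i^j=1$, so suppose $w_i^j<1$. Condition on $U_{-i}$ as well, and let $q_u$ be the conditional probability that $U_i=u$.

Since $p_i\le1/2$, the prior odds of $U_i\ne0$ given $U_{-i}$ are at most $2p_i$. Bayes' rule then gives $\sum_{u\ne0}q_u\le w_i^jq_0$.

State $0$ is not rejected, so $\{0,u\}$ is unsettled for every unrejected $u\ne0$. The worlds $U_i=0$ and $U_i=u$ differ only in the unrecorded scores of label $i$. Lemma B.1 therefore applies with $a_k=\rho^j_{ki}$, and yields
$$\mathbb E[g_i^j\mid U_i=u]\le50\,\mathbb E[g_i^j\mid U_i=0].$$
Multiply by $q_u$ and sum over the unrejected $u\ne0$. The result is at most $50w_i^jq_0\,\mathbb E[g_i^j\mid U_i=0]\le50w_i^j\,\mathbb E[g_i^j]$. Finally, average over $U_{-i}$. ∎

**Lemma B.6.** *Under an $s$-dominated prior, Rule I has expected cost at most $8rmM(D+1)(r\Gamma+8m)sB/\tau$, and*
$$\mathbb E\sum_{i\in V}\mathbb 1\{i\text{ sound after every round}\}\,g_i^r\le100\tau.$$

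*Proof.* **Step 1: Cost.** Given any $U$ with $U_i=0$, each ratio $\mathcal L_i^j(u)/\mathcal L_i^j(0)$ has mean at most $1$. Using Lemma B.3 and $e^{-D}\le1/L\le p_i$, we get
$$\mathbb E[w_i^j\mid U]\le me^{-D}+2mp_i\le3mp_i\qquad\text{when }U_i=0.\tag{B.3}$$
This also holds when $p_i>1/2$. Hence $\mathbb Ew_i^j\le4mp_i$ and $\mathbb E\sum_iw_i^j\le8ms$. Lemma B.2 now gives the cost bound.

**Step 2: Slow labels.** Call $i$ *slow in round $j$* if $w_i^j\le\Gamma w_i^{j-1}$. This event is determined by $\mathcal F_j$. By Lemma B.5 and (B.1), the labels that are active, sound after round $j$ and slow in round $j$ have expected total $g_i^j$ at most
$$50\,\mathbb E\sum_{k\in A}\sum_i\Gamma w_i^{j-1}\rho^j_{ki}\le50\,\Gamma\lambda B.$$

**Step 3: Light labels.** Call $i$ *light* if $w_i^1<\eta$, and let $Q_k=\sum_{i\text{ light}}w_i^1\rho^1_{ki}$. We show that $Q_k$ is small for all $k$ at once.

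Fix $k$. The numbers $\rho_i:=\rho^1_{ki}$ are deterministic. Given $U$, the variables
$$\xi_i=\frac{\mathbb 1\{i\text{ light}\}\,w_i^1\rho_i}{\eta M}\in[0,\rho_i/M]\subseteq[0,1]$$
are independent. We use $e^x\le1+2x$ on $[0,1]$. If $U_i=0$, then (B.3) gives $\mathbb E[e^{\xi_i}\mid U]\le\exp(6mp_i\rho_i/(\eta M))$. If $U_i\ne0$, then $e^{\xi_i}\le1+2\rho_i/M$.

Domination implies $\Pr[U_i\ne0\mid U_1,\dots,U_{i-1}]\le p_i$. Revealing the states one at a time therefore gives
$$\mathbb E\prod_{i\in V}(1+2\rho_i/M)\le\prod_i(1+2p_i\rho_i/M).$$
Since $p_i\le w_i^0$, inequality (B.1) gives $\sum_ip_i\rho_i\le\lambda c_k$. Combining these bounds and using $\eta\le1$,
$$\mathbb E\,e^{W_k}\le1,\qquad\text{where } W_k=\frac{Q_k-8m\lambda c_k}{\eta M}.$$

Pointwise, $W_k\le\ln K+e^{W_k}/K$. Hence $\mathbb E\sum_{k\in A}W_k\le d\ln K+1\le d\ln(eK)$, however $A$ depends on the scores. By Lemma B.5, the labels that are active, sound after round 1 and light have expected total $g_i^1$ at most
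$$50\,\mathbb E\sum_{k\in A}Q_k\le50\big(8m\lambda B+\eta Md\ln(eK)\big).$$

**Step 4: Every label is light or slow in some round.** Suppose $i$ is neither. If $\Gamma=(L/s)^{1/r}$, then $w_i^r>\Gamma^rw_i^0\ge1$. If $\Gamma=\eta^{-1/(r-1)}$, then $w_i^r>\Gamma^{r-1}w_i^1\ge1$. Both contradict $w_i^r\le1$.

Since $g_i^r\le g_i^j$, Steps 2 and 3 bound the sum in the lemma by
$$50\big((r\Gamma+8m)\lambda B+\eta Md\ln(eK)\big)\le100\tau.\qquad∎$$

To prove Theorem 4.2, take $r=2$. By Lemmas B.4 and B.6, the simulation error is at most $\delta+50\sqrt\tau=\epsilon$. The cost bound follows from Lemma B.6 and $\Gamma\le Md\ln(eK)/\tau$. The loop adds at most $K$ APIs, and each weight is an explicit function of one label's scores, so the running time is polynomial. ∎

### B.3 Proof of Theorem 4.3

The cost bound follows from Lemma B.6, and the combiner is efficient by Appendix A. It remains to compare accuracies.

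Write $\mathcal F=\mathcal F_r$, and let $T$ be the transcript of $\pi$. The likelihood factorizes over labels. So the labels are independent given $\mathcal F$, and also given $(\mathcal F,T)$. Let $q_i$ and $q_i'$ be the two corresponding probabilities that $i\in Y$.

**Step 1: The transcript barely moves the posteriors.** Fix $\mathcal F$ and $i$. Let $\nu_u$ be the law of $T$ when the unrecorded scores of label $i$ are drawn under state $u$ and the other labels follow their conditional law. Let $\bar\nu=(1-q_i)\nu_0+q_i\nu_1$. Then
$$\mathbb E\big[|q_i-q_i'|\,\big|\,\mathcal F\big]=\mathbb E\big[\mathrm{TV}(\nu_{U_i},\bar\nu)\,\big|\,\mathcal F\big]\le2\,\mathbb E\big[\mathrm{TV}(\nu_{U_i},\nu_{\hat U_i})\,\big|\,\mathcal F\big].$$
Both sides of the equality are the distance between the law of $(U_i,T)$ and the product of its marginals. The inequality uses the triangle inequality and convexity.

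Suppose $i$ is sound after every round, an event determined by $(\mathcal F,U_i)$. If $U_i=0$, then $\hat U_i=0$ and the last distance vanishes. If $U_i=1$, apply Lemma B.1 conditionally on $U_{-i}$ with $a_k=\rho^r_{ki}$, as Lemma B.3 allows. Averaging over $U_{-i}$ bounds the distance by $5\sqrt{\mathbb E[g_i^r\mid\mathcal F,U_i]}$.

Now sum over $i$. Lemmas B.3 and B.6 and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E|q_i-q_i'|\le2\delta+10\sqrt{s\cdot100\tau}\le\frac{3\epsilon s}{4\kappa}.$$

**Step 2: From posteriors to accuracy.** Given $(\mathcal F,T)$, couple $Y$ label by label with a set $Y^\circ$ whose labels are independent with probabilities $q_i$. We can do this so that $\mathbb E|Y\triangle Y^\circ|=\sum_i\mathbb E|q_i-q_i'|$.

The law of $Y^\circ$ given $(\mathcal F,T)$ is the law of $Y$ given $\mathcal F$. The output $\hat Y$ of $\pi$ is a function of $T$. So $\mathbb EJ(\hat Y,Y^\circ)$ is at most the accuracy of our Bayes-optimal combiner. Since $1-J$ is a metric,
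$$J(\hat Y,Y)-J(\hat Y,Y^\circ)\le1-J(Y,Y^\circ)\le\min\Big\{1,\frac{|Y\triangle Y^\circ|}{\max\{1,|Y|\}}\Big\}.$$

If $s\ge\kappa$, a Chernoff bound gives $\Pr[|Y|<s/2]\le e^{-s/8}\le\epsilon/4$, and $2/s\le\kappa/s$. If $s<\kappa$, then $1\le\kappa/s$. In either case the right side has expectation at most
$$\frac\epsilon4+\frac\kappa s\,\mathbb E|Y\triangle Y^\circ|\le\epsilon.\qquad∎$$

### B.4 Proof of Theorem 4.4

Stop $\pi$ just before it would exceed cost $B'$ or $d'$ calls. By Markov's inequality, this changes its output with probability at most $\epsilon/4$. From now on $\pi$ obeys these caps on every table, and we simulate it with error $\epsilon/2$.

For $j=0,\dots,r$, let $N_j$ be the set of labels that become heavy at time $j$. These sets are disjoint, and $|N_j|\le s/\eta$ because $\sum_iw_i^j\le s$. Put $t_j=|V\cap N_j|$. Call round $j\in[r]$ *quiet* if $t_{j-1}\le1$ and $t_j=0$. We show that some round is quiet, and that little evidence is missed after a quiet round.

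**Step 1: Some round is quiet.** Otherwise every $j\in[s+1]$ has $t_j\ge1$ or $t_{j-1}\ge2$. Then
$$s+1\le\sum_{j=0}^{s+1}\big(\mathbb 1\{t_j\ge1\}+\mathbb 1\{t_j\ge2\}\big)\le\sum_{j=0}^{s+1}t_j\le s,$$
a contradiction.

**Step 2: Heavy labels.** Fix $j\in[r]$, and let $O=[L]\setminus(N_0\cup\dots\cup N_{j-1})$. For $j'\le j$, the labels of $N_{j'-1}$ are unfrozen in round $j'$ and have weight at least $\eta$. Applying (B.1) to each of these rounds gives
$$\sum_{i\notin O}\rho^j_{ki}\le r\lambda c_k/\eta\quad\text{for all }k.\tag{B.4}$$

**Step 3: The other labels.** Condition on $\mathcal F_{j-1}$, and let $\mu$ be the conditional law of $U$. For a state vector $\mathbf u$, put
$$\varphi_k(\mathbf u)=\sum_{i\in V(\mathbf u)\cap O}\rho^j_{ki}.$$
Then $\varphi_k\le sM$ on the support of $\mu$, and $\mathbb E_\mu\varphi_k\le\lambda c_k$ by (B.1).

The scores recorded in round $j$ are $z=(z_N,z_O)$, on the labels of $N_{j-1}$ and of $O$ respectively. Let $P_i^u(z_i)$ be the likelihood of the new scores of label $i$. Define
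$$\Lambda(\mathbf u,z)=\prod_{i\in V(\mathbf u)\cap O}\frac{P_i^{u_i}(z_i)}{P_i^0(z_i)},$$
reading a ratio with zero denominator as $0$. Call $\mathbf u$ *tame* for $z$ if
$$V(\mathbf u)\cap N_j=\emptyset\qquad\text{and}\qquad\mu(\mathbf u\mid z)\le\mu(\mathbf u)\Lambda(\mathbf u,z)/\zeta.$$
Let $\alpha_k(z)=\sum_{\mathbf u\text{ tame}}\mu(\mathbf u\mid z)\varphi_k(\mathbf u)$ and $b=\ell s^2M\eta$. Call $z$ *good* if $\alpha_k(z)\le b+e\lambda c_k/\zeta$ for all $k$.

**Lemma B.7.** *(i) The probability that round $j$ is quiet and $U$ is not tame is at most $\tau$. (ii) The probability that $z$ is not good is at most $\tau$.*

*Proof.* (i) Suppose round $j$ is quiet. Then $P_i^0(z_i)>0$ for every $i\in O$, since otherwise $i$ would be active with posterior $1$ and would lie in $V\cap N_j$. Write $U_N$ for the states on $N_{j-1}$, and $P^0(z_O)=\prod_{i\in O}P_i^0(z_i)$. The joint probability of $(U,z)$ is
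$$\mu(U)\,\Lambda(U,z)\,\Pr[z_N\mid U_N]\,P^0(z_O).$$
Quietness gives $V\cap N_j=\emptyset$. So if $U$ is not tame, then
$$\Pr[z]<\zeta\,\Pr[z_N\mid U_N]\,P^0(z_O).$$
For each fixed value of $U_N$, the $z$ satisfying this inequality have total probability at most $\zeta$. In a quiet round $U_N$ has at most one nonzero coordinate, so it takes at most $1+ms/\eta\le2ms/\eta$ values. The total is at most $2ms\zeta/\eta=\tau$.

(ii) Fix $k$. Call a tuple $(\mathbf u^1,\dots,\mathbf u^\ell)$ in the support of $\mu$ *disjoint* if the sets $V(\mathbf u^a)\cap O$ are pairwise disjoint. Summing over disjoint tuples of tame vectors, define
$$S(z)=\sum\ \prod_{a=1}^\ell\mu(\mathbf u^a\mid z)\,\varphi_k(\mathbf u^a).$$

For a lower bound on $S(z)$, choose the vectors one at a time. The earlier vectors have at most $\ell s$ active labels in $O$. By tameness, each of these labels has posterior below $\eta$. So the vectors that meet them contribute at most $\ell s\eta\cdot sM=b$ to $\alpha_k(z)$. It follows that
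$$S(z)\ge(\alpha_k(z)-b)_+^\ell.$$

For an upper bound on $\mathbb ES$, use $\Pr[z]\,\mu(\mathbf u^1\mid z)=\mu(\mathbf u^1)\Pr[z\mid\mathbf u^1]$ for the first vector and tameness for the others:
$$\mathbb ES\le\zeta^{1-\ell}\sum_{\text{disjoint}}\ \prod_{a=1}^\ell\mu(\mathbf u^a)\varphi_k(\mathbf u^a)\cdot\mathbb E\Big[\prod_{a\ge2}\Lambda(\mathbf u^a,z)\ \Big|\ U=\mathbf u^1\Big].$$
By disjointness, the ratios in the last product belong to distinct labels, all in state $0$ under $\mathbf u^1$. They are therefore independent, with means at most $1$. Hence
$$\mathbb E(\alpha_k-b)_+^\ell\le\zeta^{1-\ell}(\mathbb E_\mu\varphi_k)^\ell\le(\lambda c_k/\zeta)^\ell.$$
By Markov's inequality, $\alpha_k>b+e\lambda c_k/\zeta$ has probability at most $e^{-\ell}\le\tau/K$. A union bound over $k$ proves (ii). ∎

**Step 4: Missed evidence.** Let $E_j$ be the event that $U$ is tame, $z$ is good, and all labels are sound after round $j$. It is determined by $(\mathcal F_j,U)$. Let $\tilde A$ be the set of APIs that $\pi$ calls on the table completed from $\hat U^j$. Given $\mathcal F_j$, the set $\tilde A$ is independent of $U$.

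On $E_j$, apply Lemma B.1 with (B.2), this time taking $P$ to be the completed world and $Q$ the real one. Together with (B.4), this gives
$$\mathbb E[G_j\mid\mathcal F_j,U]\le50\sum_k\Pr[k\in\tilde A\mid\mathcal F_j]\,\big(\varphi_k(U)+r\lambda c_k/\eta\big).$$
Given $\mathcal F_j$, the mean of $\mathbb 1\{U\text{ tame}\}\varphi_k(U)$ is $\alpha_k(z)$. Using goodness and the caps on $\tilde A$, we obtain
$$\mathbb E[\mathbb 1_{E_j}G_j]\le50\Big(bd'+\frac{e\lambda B'}\zeta+\frac{r\lambda B'}\eta\Big)\le50(\tau+e\tau+\tau)\le237\tau.$$

By Lemmas B.3 and B.7, the probability that round $j$ is quiet but $E_j$ fails is at most $3\tau$. Some round is quiet, and $G_r\le G_j\le1$. Hence $\mathbb EG_r\le240r\tau$. By Lemma B.4, the simulation error is at most
$$r\tau+5\sqrt{240r\tau}\le80\sqrt{r\tau}=\epsilon/2.$$

**Step 5: Cost and time.** The weights always sum to at most $s$. By Lemma B.2, the cost is at most
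$$\frac{rM(D+1)s}{\lambda}=\frac{2rmM^2(D+1)\ell s^4d'B'}{\tau^3},$$
which is the stated bound. The weights can be computed by enumerating the support of the prior. ∎

### B.5 Proof of Theorem 5.1

**Step 1: The market.** Each label is present independently with probability $p=s/L\le\Gamma^{-r}\le1/2$. Every API reports all present labels that it examines, and never reports a label that it does not examine.

- Stage $0$ is a single API of price $s$. It examines all labels and reports each absent one with probability $p\Gamma^{r-1}$.
- For each label $i$ and stage $t\in[r]$, an API of price $\Gamma^{t-r}$ examines only $i$. If $i$ is absent, it reports $i$ with probability $1/\Gamma$ when $t<r$, and never when $t=r$.

The benchmark calls stage $0$. It then passes a label to stage $t$ if all earlier stages reported it, which has probability at most $2p\Gamma^{r-t}$. It recovers $Y$ exactly, at expected cost at most $B:=(2r+1)s$. Its expected number of calls is at most $1+4s\Gamma^{r-1}\le d$.

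Now take an $r$-round strategy of expected cost $C\le\Gamma B/(8r+4)=s\Gamma/4$.

**Step 2: Early calls are expensive.** Fix $i$. Let $\omega$ consist of the strategy's seed and the states and scores of all other labels. If $i\in Y$, the whole run is determined by $\omega$; call it the *positive run*. Say that $\omega$ is *early* if, in some round $t$, the positive run calls an API of label $i$ at stage $t$ or higher. Let $t$ be the first such round.

Before round $t$, the positive run has seen label $i$ only through stages $0,\dots,t-2$. So the same calls are made through round $t$ whenever $i$ is absent and all those stages report it. Given $\omega$, this has probability at least $(1-p)p\Gamma^{r-t+1}$. For $t=1$ the bound uses $p\Gamma^r\le1$.

The early call costs at least $\Gamma^{t-r}$. So the expected spending on the APIs of label $i$ is at least $\frac12p\Gamma\Pr[\omega\text{ early for }i]$. Summing over $i$,
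$$\sum_ip\Pr[\omega\text{ early for }i]\le2C/\Gamma\le s/2.$$

**Step 3: Without early calls there are errors.** If $\omega$ is not early, the positive run never calls stage $r$ for label $i$. The same run then occurs when $i$ is absent and stages $0,\dots,r-1$ all report it. These two cases have probabilities $p$ and $(1-p)p\ge p/2$, and in one of them the output is wrong on $i$.

Let $W\supseteq Y$ be the set of labels that stages $0,\dots,r-1$ would all report, and let $\Delta=|(Y\triangle\hat Y)\cap W|$. By Step 2, $\mathbb E\Delta\ge\frac12(s-s/2)=s/4$. Reading $0/0$ as $0$, we also have
$$1-J(\hat Y,Y)\ge\frac{\Delta}{|Y\cap\hat Y|+\Delta}\ge\frac\Delta{|W|}.$$
The variable $|W|$ is binomial with mean at most $2s$, so $\mathbb E|W|^2\le6s^2$. By Cauchy–Schwarz,
$$\frac{s^2}{16}\le\mathbb E\frac\Delta{|W|}\cdot\mathbb E\big[\Delta|W|\big]\le6s^2\,\mathbb E[1-J(\hat Y,Y)].$$
Hence $\mathbb EJ(\hat Y,Y)\le95/96$. ∎

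### B.6 Proof of Theorem 5.2

**Step 1: The market.** Take the complete $n$-ary tree of depth $s$. The labels are its non-root nodes. Let $v_0,\dots,v_s$ be a uniformly random root-to-leaf path, and let $Y=\{v_1,\dots,v_s\}$. Each node has a unit-price API.

- A node of depth at most $s-2$ reports exactly those of its children that lie in $Y$.
- A node of depth $s-1$ reports its child in $Y$, if any, together with a noise set that contains each child independently with probability $1/n$.
- A leaf reports itself exactly when it lies in $Y$.

The benchmark calls $v_0,\dots,v_{s-1}$ and then every reported leaf. It finds $Y$ with at most $s+2$ calls in expectation.

**Step 2: A modified run.** Take an $s$-round strategy of expected cost at most $n/256$. We may assume it never repeats a call. Stop it before it exceeds $n/16$ calls, which changes its output with probability at most $1/16$.

A call in round $j$ is *early* if it goes to some $v_t$ with $t\ge j$. In the *modified run*, early calls are answered as if no label were present. By induction, its view before round $j$ is a function of $v_0,\dots,v_{j-1}$, the noise sets and the seed. So each call is early with conditional probability at most $1/n$. With probability at least $15/16$ there is no early call, and then the modified and real runs coincide.

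**Step 3: The last label.** In the modified run, the only answer that can depend on $v_s$, given $v_{s-1}$, is that of $v_{s-1}$ in round $s$. If this call is not made, $v_s$ is uniform among $n$ children given the final view. If it is made, $v_s$ is uniform on the reported set. That set has at least two elements with probability $1-(1-1/n)^{n-1}\ge1/2$.

So the modified run errs with probability at least $1/4$, and the original strategy errs with probability at least $1/4-1/16-1/16=1/8$. Finally, $\hat Y\ne Y$ implies $J(\hat Y,Y)\le s/(s+1)$. ∎
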